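# Less Informed Adversaries Make Distributionally Robust Stochastic Control Harder to Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much information the adversary must have for distributionally robust stochastic control to be learnable from data. Wang, Meng, Si, Blanchet and Zhou obtain rates with dimension-free exponents for two adversaries: one sees every action, and the other sees every action except the current one. We show that these rates do not survive hiding one more action. Consider any adversary model between that one and the i.i.d. adversary, such as the fully exogenous adversary. Under $p$-Wasserstein ambiguity with $1\le p\le 2$, the minimax rate is exactly $n^{-p/d}$, where $d>2p$ is the number of continuous input coordinates. Under $f_k$-divergence ambiguity, the minimax risk does not tend to zero. Both statements hold for value estimation and for policy learning, on two-action systems that satisfy all of their assumptions. If the controller observes past inputs, the original rates for the value return, up to logarithms, at every action delay. Observing inputs does not remove the curse of dimensionality against the i.i.d. adversary: we construct a system whose robust value is an affine function of a squared Wasserstein distance.

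## 1 Introduction

Many operational systems follow a known recursion
$$X_{t+1}=f(X_t,A_t,W_t),$$
in which only the law of the input $W_t$ must be learned. Distributionally robust stochastic control (DRSC) lets an adversary choose the conditional law of each input from a ball around a nominal law $\mu$.

Wang et al. [1] consider a current-action-aware (CAA) adversary, who sees $A_t$, and a current-action-unaware (CAU) adversary, who does not. For both, $n$ samples from $\mu$ determine the robust value uniformly over a continuous state space. The error is $n^{-1/2}$ for Wasserstein balls and, up to a logarithm, $n^{-1/(k'\vee2)}$ for $f_k$-divergence balls, where $k'=k/(k-1)$. The dimension of the input does not appear in their bounds.

They recommend the CAU model for exogenous inputs. A CAU adversary still reacts to the previous action, however, and this can matter. Suppose an order takes one period to arrive, so $X_{t+1}=A_t\in\{0,1\}$. Let the reward be $\mathbf 1\{X_t=W_t\}$ and let the nominal input be a fair bit. With Wasserstein budget $\delta\le 1/2$, a CAU adversary holds the controller to $1/2-\delta$ per period. Against an adversary who cannot see $A_{t-1}$, random orders earn $1/2$.

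It is therefore natural to seek the same guarantees for less informed adversaries. Their values lie between the CAU value and the non-robust value, and both of these are easy to learn. We show that the extension is impossible.

Say that an adversary has *delay* $D$ if it chooses the law of $W_t$ knowing the actions up to $A_{t-D}$. Delays $0$ and $1$ are the CAA and CAU models, and delay $\infty$ describes exogenous inputs. Our findings are as follows.

- The guarantees of [1] fail at delay 2. They also fail for every smaller class that contains the i.i.d. adversaries, and we determine the exact rates that replace them.
- For delayed adversaries, the failure requires inputs that the deployed controller cannot recover from the state. When it observes them, the value is again learnable at nearly the original rates.
- For the i.i.d. adversary, the curse of dimensionality persists even with observed inputs.

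**Table 1.** Worst-case rates for uniformly estimating the robust value, with $1\le p\le2$ and $d>2p$. Tildes hide logarithms. The second row also gives the rates of policy regret.

| Adversary | Controller sees past inputs | Wasserstein | $f_k$-divergence |
|---|---|---|---|
| CAA or CAU [1] | No | $\Theta(n^{-1/2})$ | $\widetilde\Theta(n^{-1/(k'\vee 2)})$ |
| Any model between i.i.d. and delay 2 | No | $\Theta(n^{-p/d})$ | $\Theta(1)$ |
| Any delay $D\le\infty$ | Yes | $\widetilde O(n^{-1/2})$ | $\widetilde O(n^{-1/(k'\vee 2)})$ |
| I.i.d. | Yes | $\widetilde\Theta(n^{-2/d})$ for $p=2$ | Not determined here |

### 1.1 Literature Review

The closest work is [1], which builds on the study of information structures in [2]. Its lower bounds use Bernoulli inputs and have dimension-free exponents. Sample complexities of rectangular tabular models are studied in [3, 4], among others.

For non-rectangular models, [5, 6] prove computational hardness. Li and Zhou [7] identify the value under static model uncertainty with a worst-case Bayes-adaptive value. Games with an information lag go back to Scarf and Shapley [8]. We are not aware of earlier minimax rates for DRSC with delayed, action-blind or i.i.d. adversaries.

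Our constructions place a classification problem inside a control problem whose state is fully observed. Two facts about classification guided them. The Bayes error cannot be estimated at any distribution-free rate [9], and its adversarial version is an optimal transport cost [10, 11]. The random-sign families we use are those of Assouad's method. Theorem 5 reduces to a lower bound of Niles-Weed and Rigollet [12], and the entropy estimate behind Theorem 1 is known from empirical optimal transport [13, 14].

### Remarks on Paper Organization

Section 2 defines the models. Sections 3 and 4 state the upper and lower bounds, which are proved in Appendices A and B.

## 2 Framework and Adversarial Models

The state space $\mathbb X$ is a Borel subset of a Euclidean space, and the action space $\mathbb A$ is finite. An input $w=(b,z)$ lies in
$$\mathbb W=\mathbb B\times[0,1]^d,$$
where the set $\mathbb B$ of *labels* is a finite subset of a Euclidean space. The dynamics $f$ and the reward $r(x,a,w)\in[0,1]$ are known Borel functions. The discount factor is $\alpha\in(0,1)$, and $\beta=(1-\alpha)^{-1}$. We write $\psi g=\int g\,d\psi$, and $\|\cdot\|$ denotes the supremum norm.

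### 2.1 Controller and Adversary Policies

As in [1], a policy in $\Pi_{\rm H}$ draws $A_t$ from a kernel $\pi_t(\cdot\mid x_0,a_0,\dots,x_t)$. We allow every randomization. A policy in the larger class $\Pi_{\rm W}$ may also use $w_0,\dots,w_{t-1}$.

An adversarial policy draws $W_t$ from a kernel $\gamma_t(\cdot\mid x_0,a_0,w_0,\dots,w_{t-1},a_t)$.

**Definition 1** (Adversary models). For $D\in\{0,1,\dots,\infty\}$, let $\Gamma_D$ consist of the policies for which $\gamma_t$ does not depend on any $a_s$ with $s>t-D$. Let $\Gamma_{\rm iid}$ consist of the policies for which all $\gamma_t$ equal one fixed law. An *adversary model* is a class $\Gamma\supset\Gamma_{\rm iid}$ that is preserved by
$$(\gamma_t)_{t\ge0}\mapsto((1-s)\gamma_t+s\nu)_{t\ge0}$$
for every $s\in[0,1]$ and every law $\nu$ on $\mathbb W$.

The classes
$$\Gamma_{\rm iid}\subset\Gamma_\infty\subset\dots\subset\Gamma_2\subset\Gamma_1\subset\Gamma_0$$
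are adversary models. Other models between $\Gamma_{\rm iid}$ and $\Gamma_2$ include independent time-varying inputs, exogenous Markov inputs, and adversaries who see the state one period late.

### 2.2 Ambiguity Sets, Data, and Learning Objectives

Fix $\delta>0$ and let $\mathcal P(\mu)=\{\psi:\mathcal D(\psi,\mu)\le\delta\}$. The discrepancy $\mathcal D$ is one of the following.

- **Wasserstein.** $\mathcal D=W_c$ is the optimal transport cost for $c(w,y)=|w-y|^p$, where $p\in[1,2]$.
- **$f_k$-divergence.** For $k>1$, $\mathcal D(\psi,\mu)=(\mu\Lambda^k-1)/(k(k-1))$ if $\psi$ has density $\Lambda$ with respect to $\mu$, and is infinite otherwise. The constraint is therefore $\mu\Lambda^k\le\rho:=1+k(k-1)\delta$.

Let $\Gamma(\mu)$ consist of the members of $\Gamma$ whose kernels take values in $\mathcal P(\mu)$. Given $\Pi$ and $\Gamma$, define
$$J_\mu(x,\pi)=\inf_{\gamma\in\Gamma(\mu)}E_x^{\pi,\gamma}\sum_{t\ge0}\alpha^tr(X_t,A_t,W_t),\qquad v_\mu(x)=\sup_{\pi\in\Pi}J_\mu(x,\pi).$$

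The pairs $(\Pi_{\rm H},\Gamma_0)$ and $(\Pi_{\rm H},\Gamma_1)$ give the CAA and CAU values of [1]. The adversaries there see past states rather than past inputs, but the verification argument for a near-greedy stationary policy does not use this restriction.

The learner receives $n$ independent, fully observed samples from $\mu$, with empirical law $\hat\mu$. The minimax risks for the value and for the policy are
$$\mathfrak M_n=\inf_{\hat v}\sup_\mu E\|\hat v-v_\mu\|,\qquad \mathfrak R_n(x)=\inf_{\hat\pi}\sup_\mu E\big[v_\mu(x)-J_\mu(x,\hat\pi)\big].$$
We write $\mathfrak M_n(x)\le\mathfrak M_n$ for the risk of estimating the value at the single state $x$. Expectations are outer expectations where needed.

## 3 Less Informed Adversaries: Statistical Complexity Upper Bounds

Our first bound requires no regularity of the system.

**Theorem 1** (Wasserstein ambiguity, any adversary model). *Let $d>2p$. There is a constant $C=C(\mathbb W,p)$ such that, for every system, adversary model and $\mu$,*
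$$E\sup_{x\in\mathbb X,\ \pi\in\Pi_{\rm W}}|J_{\hat\mu}(x,\pi)-J_\mu(x,\pi)|\le C\beta^2\delta^{-1}n^{-p/d}.$$
*The same bound, with a larger $C$, holds for $\mathfrak M_n$ and $\mathfrak R_n(x)$ under either controller class.*

A much faster rate is available when the controller observes the inputs.

**Assumption 1.** The set $\mathbb X$ is bounded. For some $L\ge1$ and every action, $r$ and $f$ are $L$-Lipschitz with respect to $|x-x'|+|w-w'|$.

**Theorem 2** (Observed inputs, any delay). *Suppose Assumption 1 holds, $\Pi=\Pi_{\rm W}$, and $\Gamma=\Gamma_D$ with $0\le D\le\infty$. Let $\kappa=1/2$ for Wasserstein ambiguity and $\kappa=1/(k'\vee2)$ for $f_k$-divergence ambiguity. Then, for $n\ge3$,*
$$E\|v_{\hat\mu}-v_\mu\|\le Cn^{-\kappa}\log^3n,$$
*where $C$ does not depend on $n$, $\mu$ or $D$.*

*Remark.* The proof uses a saddle point in place of a Bellman equation on $\mathbb X$. It needs mixtures of admissible adversaries to be admissible, which fails for $\Gamma_{\rm iid}$.

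## 4 Less Informed Adversaries: Minimax Risk Lower Bounds

### 4.1 The Unobserved-Input Case

We construct two systems $\mathcal S_\theta$, $\theta\in\{0,1\}$, with $\mathbb B=\{-1,0,1\}$ and $\mathbb A=\{-1,1\}$. Neither depends on $n$. Write $W_t=(B_t,Z_t)$.

Enumerate the nonempty finite sets of rational points of $[0,1]^d$ as $S_1,S_2,\dots$. With $e_1$ the first unit vector, define *sensors*
$$O_0(z)=z,\qquad O_j(z)=d^{-1/2}\operatorname{dist}(z,S_j)\,e_1\quad(1\le j<\infty),\qquad O_\infty=0.$$
A state consists of a *mode* and a vector in $[0,1]^d$. There are finitely many modes, coded by distinct integers. The states with mode "start" are $x^j=(\text{start},2^{-j}e_1)$ for $0\le j\le\infty$. The system evolves as follows.

1. From $x^j$, action $1$ leads to $(\text{shown}(B_0),0)$. Action $-1$ leads to $(\text{hidden}(|B_0|),2^{-j}O_j(Z_0))$.
2. The next transition leads to $(\text{end}(R),0)$, where
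$$R=\theta|B_0|+\begin{cases}\mathbf 1\{B_0B_1=-1\}&\text{from a shown mode},\\ |B_0|\,A_1B_1&\text{from a hidden mode}.\end{cases}$$
3. States with mode $\text{end}(R)$ are absorbing and pay $(R+1)/3$ per period. All other states pay zero.

Since $-1\le R\le2$, rewards lie in $[0,1]$. The discounted return from $x^j$ is $\alpha^2\beta(R+1)/3$.

**Lemma 1.** *The systems $\mathcal S_0$ and $\mathcal S_1$ satisfy Assumption 1. For every $\mu$, they also satisfy Assumptions 1–3 of [1], with Lipschitz constant $1+\beta$.*

Their CAA and CAU values are therefore learnable at the rates in the first row of Table 1. Indeed, the coordinate $Z_t$ affects neither the modes nor the rewards.

That coordinate matters once $A_0$ is hidden. An adversary who does not know whether $B_0$ was shown has to guard against the first line of the payoff by suppressing the label $-B_0$. This makes $B_1$ predictable from $B_0$. In a hidden mode, the controller then profits to the extent that it can infer $B_0$ from its reading of $Z_0$.

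**Theorem 3** (Lower bound under Wasserstein ambiguity). *Let $d>2p$ and $0<\delta\le1/2$. For the system $\mathcal S_1$, the class $\Pi_{\rm H}$, and every adversary model $\Gamma\subset\Gamma_2$,*
$$\min\{\mathfrak M_n,\ \mathfrak R_n(x^0)\}\ge2^{-17}\alpha^2\beta\,\delta^4\,n^{-p/d}\qquad\text{for all }n\ge1.$$

*Remark.* This matches Theorem 1 in $n$, with no logarithmic gap. We have not matched the dependence on $\beta$ and $\delta$. The bound on $\mathfrak M_n$ uses only the scalar sensors $O_j$ with $j\ge1$, so it holds with a two-dimensional state space for every $d$.

For $f_k$-divergence ambiguity, define
$$\eta_*=\min\{1/2,\ 1-\rho^{-1/(k-1)}\},\qquad s_*=1-\rho^{1/k}(1-2\eta_*)^{1/k'}.$$
Then $s_*>0$. This is clear if $\eta_*=1/2$, and otherwise it follows from $\rho^{1/k}=(1-\eta_*)^{-1/k'}$.

**Theorem 4** (Lower bound under $f_k$-divergence ambiguity). *Let $k>1$, $\delta>0$ and $d\ge1$. For the system $\mathcal S_0$, the class $\Pi_{\rm H}$, and every adversary model $\Gamma\subset\Gamma_2$,*
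$$\min\{\mathfrak M_n(x^0),\ \mathfrak R_n(x^0)\}\ge\frac{\alpha^2\beta s_*^2}{18}\qquad\text{for all }n\ge1.$$

*Remark.* Values lie in $[0,\beta]$. In the minimax sense, no amount of data improves on a data-free guess by more than a constant factor.

### 4.2 The Observed-Input Case

Our last result shows that Theorem 2 does not extend to the i.i.d. adversary. It uses one initial state and no sensors. Let $Q=[0,1/(3\sqrt d)]^d$.

**Theorem 5** (The i.i.d. robust value as a transport cost). *Let $p=2$, $0<\delta\le1/2$ and $\Gamma=\Gamma_{\rm iid}$. There is a system with two actions and four labels, satisfying Assumption 1, with the following property. To each pair of laws $\nu_+,\nu_-$ on $Q$ corresponds an input law $\mu$ such that, under either controller class,*
$$v_\mu(x^0)=v_0+\frac{\alpha^2\beta\delta^2}{96}\,W_c(\nu_+,\nu_-),$$
*where $v_0$ depends only on $\alpha$ and $\delta$. Moreover, for $d\ge5$ and $n\ge2$,*
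$$\mathfrak M_n(x^0)\ge c_d\,\alpha^2\beta\delta^2(n\log n)^{-2/d},$$
*where $c_d>0$ depends only on $d$.*

## References

[1] S. Wang, J. Meng, N. Si, J. Blanchet, Z. Zhou. Learning optimal distributionally robust stochastic control in continuous state spaces. arXiv:2406.11281, version of November 2025.

[2] S. Wang, N. Si, J. Blanchet, Z. Zhou. On the foundation of distributionally robust reinforcement learning. Preprint, 2023.

[3] L. Shi, G. Li, Y. Wei, Y. Chen, M. Geist, Y. Chi. The curious price of distributional robustness in reinforcement learning with a generative model. arXiv:2305.16589.

[4] Z. Li, S. Wang, N. Si. Near-optimal sample complexities of divergence-based S-rectangular distributionally robust reinforcement learning. arXiv:2505.12202.

[5] W. Wiesemann, D. Kuhn, B. Rustem. Robust Markov decision processes. *Math. Oper. Res.*, 2013.

[6] Y. Li. Computational hardness of static distributionally robust Markov decision processes. arXiv:2511.02224.

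[7] P. Li, Z. Zhou. Robust Markov decision processes under static model uncertainty. arXiv:2612.16353.

[8] H. Scarf, L. Shapley. Games with partial information. *Contributions to the Theory of Games III*, 1957.

[9] A. Antos, L. Devroye, L. Györfi. Lower bounds for Bayes error estimation. *IEEE Trans. Pattern Anal. Mach. Intell.*, 1999.

[10] A. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.

[11] M. Pydi, V. Jog. Adversarial risk via optimal transport and optimal couplings. *ICML*, 2020.

[12] J. Niles-Weed, P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 2022. Numbering follows arXiv:1909.07513.

[13] T. Manole, J. Niles-Weed. Sharp convergence rates for empirical optimal transport with smooth costs. *Ann. Appl. Probab.*, 2024.

[14] S. Hundrieser, T. Staudt, A. Munk. Empirical optimal transport between different measures adapts to lower complexity. *Ann. Inst. Henri Poincaré Probab. Stat.*, 2024.

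[15] E. Bronshtein. $\varepsilon$-entropy of convex sets and functions. *Siberian Math. J.*, 1976.

[16] R. Gao, A. Kleywegt. Distributionally robust stochastic optimization with Wasserstein distance. *Math. Oper. Res.*, 2023.

[17] J. Duchi, H. Namkoong. Learning models with uniform performance via distributionally robust optimization. *Ann. Statist.*, 2021.

[18] B. von Stengel. Efficient computation of behavior strategies. *Games Econom. Behav.*, 1996.

## Appendix A Proofs for Section 3

Both discrepancies are convex in their first argument and vanish on the diagonal. Hence, for $\Delta\ge0$,
$$\mathcal D(\psi,\mu)\le\delta+\Delta\quad\Longrightarrow\quad(1-s)\psi+s\mu\in\mathcal P(\mu),\qquad s=\frac{\Delta}{\delta+\Delta}\le\frac\Delta\delta.\tag{A.1}$$

### A.1 Proof of Theorem 1

Let $\mathcal F$ consist of the functions $F(w)=\min_y\{g(y)+c(w,y)\}$, where $g$ is continuous and $\min g=0$. These functions are uniformly bounded and uniformly Lipschitz. Kantorovich duality gives $W_c(\psi,\mu)=\sup_g\{\mu F-\psi g\}$. Therefore, for all $\psi$,
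$$|W_c(\psi,\mu)-W_c(\psi,\mu')|\le\Delta(\mu,\mu'):=\sup_{F\in\mathcal F}|\mu F-\mu'F|.$$

Let $\gamma\in\Gamma(\mu)$. By (A.1) and Definition 1, the policy $\gamma'_t=(1-s)\gamma_t+s\mu'$ belongs to $\Gamma(\mu')$ for some $s\le\Delta(\mu,\mu')/\delta$. Under any controller, the two trajectories can be coupled to agree through period $t$ with probability at least $1-(t+1)s$. Their expected returns thus differ by at most $\sum_t\alpha^t(t+1)s=\beta^2s$. Exchanging $\mu$ and $\mu'$ gives
$$\sup_{x,\pi}|J_\mu(x,\pi)-J_{\mu'}(x,\pi)|\le\beta^2\delta^{-1}\Delta(\mu,\mu').\tag{A.2}$$

It remains to bound $E\Delta(\mu,\hat\mu)$. For $\tau\in(0,1]$, define $F_\tau$ as $F$, but with the cost $c_\tau=(|w-y|^2+\tau^2)^{p/2}$. Then $\|F-F_\tau\|\le\tau^p$. The Hessian of $c_\tau$ in $z$ is at most $2\tau^{p-2}I$. So, for each label $b$, the function
$$z\mapsto\tau^{p-2}|z|^2-F_\tau(b,z)$$
is convex, and its supremum norm and Lipschitz constant are at most $C\tau^{p-2}$.

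Bronshtein's theorem [15] states that the convex functions on $[0,1]^d$ with supremum norm and Lipschitz constant at most $K$ have $\epsilon$-entropy at most $C_d(K/\epsilon)^{d/2}$ in $\|\cdot\|$. Taking $\epsilon=\tau^p$ gives $\log\mathcal N(2\epsilon;\mathcal F,\|\cdot\|)\le C\epsilon^{-d/p}$. Dudley's entropy bound, truncated at $\epsilon=n^{-p/d}$, now yields
$$E\Delta(\mu,\hat\mu)\le C\Big(\epsilon+n^{-1/2}\int_\epsilon^\infty u^{-d/(2p)}\,du\Big)\le Cn^{-p/d}.$$
With (A.2), this proves the first claim.

For the risks, round the samples to a grid of mesh $1/n$, which changes $\Delta$ by at most $C/n$. Output the value, or a sufficiently near-optimal policy, for the rounded empirical law. These estimators take finitely many values, so they are measurable, and (A.2) bounds their errors. ∎

### A.2 Proof of Theorem 2

Call a Borel function $\mathbb W\to[0,1]$ with finitely many values a *step function*.

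**Lemma 2.** *There is a constant $C_0$, depending only on $\mathbb W$, $\delta$ and $p$ or $k$, with the following properties. Let $n\ge3$, $1\le\ell\le n$ and $\epsilon=C_0(\ell/n)^\kappa\log n$.*

*(a) For each step function $g$, with probability at least $1-2e^{-\ell}$,*
$$\inf_{\psi\in\mathcal P(\hat\mu)}\psi g\ge\inf_{\psi\in\mathcal P(\mu)}\psi g-\epsilon.$$

*(b) For each $\psi\in\mathcal P(\mu)$ and step functions $g_1,\dots,g_K$, with probability at least $1-6Kne^{-\ell}$, some $\hat\psi\in\mathcal P(\hat\mu)$ satisfies $\hat\psi g_i\le\psi g_i+\epsilon$ for all $i$.*

We prove the lemma in Section A.2.1.

**Step 1: discretization.** Put $T=\lceil\beta\log n\rceil$ and $\tau=(2L)^{-T}/n$. Choose a $\tau$-net of $\mathbb X$ and a partition of $\mathbb W$ into cells of diameter at most $\tau$. Both can be taken to have cardinality $e^{O(T)}$.

Replace the initial state by a nearest net point and each input by a representative of its cell. For a fixed action sequence, the state at time $t$ changes by at most $(2L)^t\tau$. Each of the first $T$ rewards therefore changes by at most $1/n$. Discarding the later rewards costs at most $\beta/n$.

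The return is thus within $2\beta/n$ of $\beta U$, where $U\in[0,1]$ depends only on the net point and on the first $T$ actions and cells. Since the controller sees the inputs, the policies available to either player, as functions of past actions and inputs, do not depend on the initial state. It suffices to compare the values $V(\mu)$ and $V(\hat\mu)$ of the game with payoff $U$, for each net point.

**Step 2: a saddle point.** Restrict both players to *cell policies*, which use past inputs only through their cells. The probability of a sequence of actions and cells is $(\prod_t\pi_t)(\prod_t\gamma_t)$, so the payoff is bilinear in the two products.

The controller's products form a polytope, the sequence form of [18]. The adversary's products form a convex set. Indeed, a mixture of two cell policies is induced by averaging their kernels with posterior weights. These weights use only information available to the adversary, and $\mathcal P(\mu)$ is convex.

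By the minimax theorem, there are a number $V^*$ and cell policies $\pi^*$ and $\gamma^*\in\Gamma_D(\mu)$ with the following properties. Against cell policies, $\pi^*$ guarantees at least $V^*$, and $\gamma^*$ concedes at most $V^*+1/n$.

**Step 3: the lower estimate.** Fix $\pi^*$. Reorder the variables by placing $A_s$ immediately before $W_{s+D}$. Actions with $s+D\ge T$ go at the end, in their original order. Each action kernel still depends only on earlier variables. The kernel of $W_t$ may now depend on exactly the variables that precede it.

The adversary's best response can therefore be found by backward induction, averaging over actions and taking an infimum over $\mathcal P(\mu)$ at inputs. Every continuation function is a step function, and the value at the root is at least $V^*$. This induction bounds the payoff of all adversaries, not only cell policies, so $V(\mu)\ge V^*$. If Lemma 2(a) holds for all the continuation functions, the same induction gives $V(\hat\mu)\ge V^*-T\epsilon$.

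**Step 4: the upper estimate.** Fix $\gamma^*$ and use the original order. The controller sees every earlier variable, so its best response is also found by backward induction with step functions. This gives $V(\mu)\le V^*+1/n$.

At each information set of the adversary, apply Lemma 2(b) to the law prescribed by $\gamma^*$ and to all these continuation functions. The resulting laws define a member of $\Gamma_D(\hat\mu)$. By induction, it concedes at most $V^*+1/n+T\epsilon$ to every controller.

**Step 5: the union bound.** The number of net points, nodes and continuation functions is $e^{O(T^2)}$. Take $\ell=C\log^2n$ with $C$ large. If $\ell>n$, the theorem holds trivially after enlarging its constant. Otherwise all the required events hold with probability at least $1-1/n$, and then
$$\|v_{\hat\mu}-v_\mu\|\le\beta(T\epsilon+5/n)\le Cn^{-\kappa}\log^3n.$$
On the complementary event, the error is at most $\beta$. ∎

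#### A.2.1 Proof of Lemma 2

**Wasserstein ambiguity.** Strong duality [16, Theorem 1] gives
$$\inf_{\psi\in\mathcal P(\mu)}\psi g=\sup_{\lambda\ge0}\{\mu g_\lambda-\lambda\delta\},\qquad g_\lambda(w)=\inf_y\{g(y)+\lambda c(w,y)\}\in[0,1].$$
Fix $\lambda$ within $1/n$ of optimal for $\mu$, and use the same $\lambda$ for $\hat\mu$. Hoeffding's inequality for $g_\lambda$ proves (a).

For (b), extend the sample to independent pairs $(W_i,Y_i)$ drawn from an optimal coupling of $\mu$ and $\psi$. Let $\tilde\psi$ be the empirical law of the $Y_i$. By Hoeffding's inequality, with probability at least $1-(K+1)e^{-\ell}$,
$$\max_i(\tilde\psi g_i-\psi g_i)\le\sqrt{\ell/n},\qquad W_c(\tilde\psi,\hat\mu)\le\delta+C\sqrt{\ell/n}.$$
Now apply (A.1).

**$f_k$-divergence ambiguity.** By [17, Lemma 1],
$$\inf_{\psi\in\mathcal P(\mu)}\psi g=\sup_{\lambda\in\mathbb R}\big\{\lambda-\rho^{1/k}(\mu G_\lambda)^{1/k'}\big\},\qquad G_\lambda=(\lambda-g)_+^{k'}.$$
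The objective is negative outside $[0,\rho^{1/k}/(\rho^{1/k}-1)]$, so a maximizer lies in this interval. For that maximizer, Bernstein's inequality gives
$$\sqrt{\hat\mu G_\lambda}\le\sqrt{\mu G_\lambda}+C\sqrt{\ell/n}$$
with probability at least $1-e^{-\ell}$. The map $u\mapsto u^{2/k'}$ is Lipschitz on bounded sets if $k'\le2$ and subadditive if $k'\ge2$. This proves (a).

For (b), let $\Lambda=d\psi/d\mu$. For $j\in\mathbb Z$, set $E_j=\{2^{j-1}<\Lambda\le2^j\}$ and $p_j=\mu(E_j)\le C2^{-jk}$. Call $j$ *heavy* if $p_j\ge\ell/n$. At most $n$ indices are heavy. By Bernstein's inequality, with the stated probability,
$$|(\hat\mu-\mu)(H\mathbf 1_{E_j})|\le3\sqrt{p_j\ell/n}$$
for every heavy $j$ and every $H$ among $2^{-j}\Lambda$, $(2^{-j}\Lambda)^k$ and $2^{-j}\Lambda g_i$. Define
$$\Lambda'=\sum_{j\text{ heavy}}\frac{\Lambda\mathbf 1_{E_j}}{1+t_j},\qquad t_j=3\cdot2^k\sqrt{\frac{\ell}{np_j}}.$$
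For heavy $j$ we have $\hat\mu(\Lambda^k\mathbf 1_{E_j})\le(1+t_j)\mu(\Lambda^k\mathbf 1_{E_j})$, so $\hat\mu(\Lambda')^k\le\rho$. For $g\in\{1,g_1,\dots,g_K\}$,
$$|\hat\mu(\Lambda'g)-\psi g|\le C\sum_j2^j\min\big\{p_j,\sqrt{p_j\ell/n}\big\}\le\epsilon':=C(\ell/n)^\kappa\log n.$$

To verify the last inequality, split the sum into three parts. The terms with $j\le0$ total at most $2\sqrt{\ell/n}$. Each of the $O(\log n)$ terms with $1<2^j\le(n/\ell)^{1/k}$ is at most $C2^{j(1-k/2)}\sqrt{\ell/n}\le C(\ell/n)^\kappa$. The remaining terms are bounded by a geometric series with sum $C(\ell/n)^{1/k'}$.

If $\epsilon'>1/2$, the claim is trivial for large $C_0$. Otherwise, normalize $\Lambda'\hat\mu$ to a probability measure. This changes the integrals by $O(\epsilon')$ and gives divergence at most $\delta+C\epsilon'$ from $\hat\mu$. Apply (A.1). ∎

## Appendix B Proofs for Section 4

### B.1 Proof of Lemma 1

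The state space is compact. Distinct modes, labels and actions are at distance at least one, and each sensor is 1-Lipschitz. For $i<j$,
$$|2^{-i}O_i(z)-2^{-j}O_j(z)|\le2^{-i}\sqrt d\le2\sqrt d\,|x^i-x^j|.$$
Hence $r$ and $f$ are Lipschitz. This gives Assumption 1, as well as the boundedness and continuity conditions of [1].

The remaining condition in [1] is that $r(x,a,w)$ and $u(f(x,a,w))$ be Lipschitz in $(x,a)$, uniformly in $w$, where $u$ is the CAA or CAU value. The reward depends only on the mode, and the next mode depends only on the mode, action and label. Both Bellman operators therefore preserve functions of the mode, so their fixed points are such functions. The increments of $r$ and $u\circ f$ thus vanish when modes and actions agree. Otherwise they sum to at most $1+\beta$. ∎

### B.2 The Hard Input Laws

Start at $x^j$. Given $\pi\in\Pi_{\rm H}$, let $q=P(A_0=1)$ and
$$\varphi(z)=(1-q)\sum_{a}a\,\pi_1\big(a\mid x^j,-1,(\text{hidden}(1),2^{-j}O_j(z))\big).$$
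Every Borel function of $O_j(z)$ with $|\varphi|\le1-q$ arises in this way.

Under $\gamma\in\Gamma_2$, the input $W_0$ is independent of $A_0$, and the conditional law of $W_1$ depends only on $W_0$. Writing $s_b=P(B_1=b\mid W_0)$, we obtain
$$ER=E\Big[|B_0|\big(\theta+q\,s_{-B_0}+\varphi(Z_0)(s_1-s_{-1})\big)\Big].\tag{B.1}$$

For $\eta\le1/2$ and laws $\nu_\pm$ on $[0,1]^d$, define $\mu[\nu_+,\nu_-]$ as follows. Each label $\pm1$ has probability $\eta$, and given that label, $Z\sim\nu_\pm$. The remaining mass is at $(0,0)$.

Fix an integer $M\ge1$, and put $N=M^d$ and $h=1/(2M)$. For $i\in\{0,\dots,M-1\}^d$, define the *partners*
$$z_i^-=2hi,\qquad z_i^+=2hi+he_1.$$
These $2N$ points are rational and at mutual distance at least $h$. For $\sigma\in\{\pm1\}^N$, let $\nu^\sigma_\pm$ be uniform on $\{z_i^{\pm\sigma_i}\}_i$, and set $\mu_\sigma=\mu[\nu_+^\sigma,\nu_-^\sigma]$.

Draw $\sigma$ uniformly. A sample of size $n$ from $\mu_\sigma$ reveals $\sigma_i$ for $i$ in a set $I$ with $|I|\le n$. Given the sample, the other signs are independent and uniform. For any $\hat\varphi$ computed from the sample, it follows that
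$$E\sum_{i\notin I}\sigma_i\big(\hat\varphi(z_i^+)-\hat\varphi(z_i^-)\big)=0.\tag{B.2}$$

### B.3 Proof of Theorem 3

Take $\theta=1$ and $\eta=\delta$. The next lemma bounds the payoff from above using only i.i.d. adversaries, and from below against all adversaries of delay 2. Both bounds therefore apply to every model in between.

**Lemma 3.**

*(a) Let $\mu=\mu[\nu_+,\nu_-]$. For every policy in $\Pi_{\rm H}$ and every law $\nu'$ on $[0,1]^d$,*
$$\inf_{\Gamma_{\rm iid}(\mu)}ER\le\delta+\frac{\delta^2}2(\nu_+-\nu')\varphi+2W_c(\nu_-,\nu').$$

*(b) Suppose $j=0$ or $S_j=\operatorname{supp}\nu^\sigma_+$. Starting from $x^j$, some policy in $\Pi_{\rm H}$ satisfies*
$$\inf_{\Gamma_2(\mu_\sigma)}ER\ge\delta+\delta^2h^p/8.$$

*Proof.* (a) Obtain $\psi^+$ from $\mu$ by changing label $-1$ to $0$. This costs $\delta$. With i.i.d. inputs from $\psi^+$, (B.1) gives $ER=\delta+\delta^2\nu_+\varphi$.

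Obtain $\psi^-$ from $\mu$ by changing label $1$ to $0$ and transporting $\nu_-$ to $\nu'$. This costs at most $\delta(1+\omega)$, where $\omega=W_c(\nu_-,\nu')$, and gives $ER=\delta-\delta^2\nu'\varphi$. By (A.1), mixing $\psi^-$ with $\mu$, with weight at most $\omega$, makes it feasible. Since $R\in[0,2]$ involves only two inputs, the mixing changes $ER$ by at most $4\omega$. The infimum is at most the average of the two payoffs.

(b) Let $S=\operatorname{supp}\nu_+^\sigma$ and $\zeta=(h/2)^p/2\le1/8$. Take $q=1/2$. Set $\varphi(z)=\zeta$ if $\operatorname{dist}(z,S)<h/2$, and $\varphi(z)=-\zeta$ otherwise. Either sensor permits this policy.

Changing a label costs at least one. Every law in $\mathcal P(\mu_\sigma)$ therefore has $s_1+s_{-1}\ge\delta$ and $|s_1-s_{-1}|\le2\delta$. If $B_0=b\ne0$ and $\varphi(Z_0)=\zeta b$, then
$$q\,s_{-b}+\varphi(Z_0)(s_1-s_{-1})=\zeta s_b+(\tfrac12-\zeta)s_{-b}\ge\zeta\delta.$$
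If instead $\varphi(Z_0)=-\zeta b$, the left side is at least $-2\zeta\delta$. Put
$$m=P(B_0\ne0),\qquad \xi=P\big(B_0\ne0,\ \varphi(Z_0)\ne\zeta B_0\big).$$
Then (B.1) gives $ER\ge m+\zeta\delta m-3\zeta\delta\xi$.

Couple $W_0$ optimally with $(B,Z)\sim\mu_\sigma$. The event $\{B\ne0,B_0=0\}$ has probability at least $2\delta-m$, and the cost on it is at least one. The event defining $\xi$ is disjoint from it. On that event either the label has changed or $|Z-Z_0|\ge h/2$, so the cost is at least $2\zeta$.

The budget constraint gives $2\delta-m+2\zeta\xi\le\delta$, that is, $m\ge\delta+2\zeta\xi$. Hence
$$ER\ge\delta+\zeta\delta^2+(2-3\delta)\zeta\xi\ge\delta+\delta^2h^p/8.\qquad∎$$

Now choose $M=\lceil(2^{12}\delta^{-4}n)^{1/d}\rceil$. Since $p\le2$ and $p/d<1/2$,
$$\frac{2n}N+\frac2{\sqrt N}\le\frac{\delta^2}{16},\qquad h^p\ge2^{-10}\delta^2n^{-p/d}.\tag{B.3}$$

**Policy regret.** Fix a learner and start at $x^0$. Obtain $\nu'$ from $\nu_-^\sigma$ by moving the atoms indexed by $I$ to their partners. Then $W_c(\nu_-^\sigma,\nu')\le h^pn/N$. By (B.2), $(\nu_+^\sigma-\nu')\hat\varphi$ has mean zero.

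By Lemma 3(a), the learned policy's worst-case value of $ER$ has mean at most $\delta+2h^pn/N$. Comparing with Lemma 3(b) and using (B.3), we obtain
$$\mathfrak R_n(x^0)\ge\frac{\alpha^2\beta}3\cdot\frac{\delta^2h^p}{16}.$$

**Value estimation.** Given the sample, draw $\sigma'$ independently from the posterior law of $\sigma$. The two vectors agree on $I$ and are independent elsewhere. Hence $E|\langle\sigma,\sigma'\rangle|\le n+\sqrt N$.

Let $j$ be the index with $S_j=\operatorname{supp}\nu_+^\sigma$. On the grid, $\operatorname{dist}(\cdot,S_j)$ takes only the values $0$ and $h$, and partners have different values. Suppose $\sigma$ and $\sigma'$ agree in $K$ places. Then the value $0$ is taken at $K$ atoms of $\nu_+^{\sigma'}$ and at $N-K$ atoms of $\nu_-^{\sigma'}$.

Moving $|2K-N|=|\langle\sigma,\sigma'\rangle|$ suitable atoms of $\nu_-^{\sigma'}$ to their partners produces a law $\nu'$ under which $O_j$ has the same distribution as under $\nu_+^{\sigma'}$. Thus $(\nu_+^{\sigma'}-\nu')\varphi=0$ for every policy started at $x^j$. Lemma 3 gives
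$$v_{\mu_\sigma}(x^j)-v_{\mu_{\sigma'}}(x^j)\ge\frac{\alpha^2\beta}3\,h^p\Big(\frac{\delta^2}8-\frac{2|\langle\sigma,\sigma'\rangle|}N\Big).$$

The vectors $\sigma$ and $\sigma'$ have the same joint law with the sample. By the triangle inequality and (B.3), every estimator satisfies
$$E\|\hat v-v_{\mu_\sigma}\|\ge\tfrac12E\|v_{\mu_\sigma}-v_{\mu_{\sigma'}}\|\ge\frac{\alpha^2\beta}6\cdot\frac{\delta^2h^p}{16}.$$
The bound on $h^p$ in (B.3) completes the proof. ∎

### B.4 Proof of Theorem 4

Take $\theta=0$ and $\eta=\eta_*$.

**An upper bound on the payoff.** Let $\mu=\mu[\nu_+,\nu_-]$ and $\psi^\pm=\mu(\cdot\mid B\ne\mp1)$. Their densities have $k$th moment $(1-\eta)^{1-k}\le\rho$, so both laws are feasible. With i.i.d. inputs from $\psi^\pm$, (B.1) gives $ER=\pm(\eta/(1-\eta))^2\nu_\pm\varphi$. Hence every policy satisfies
$$\inf_{\Gamma_{\rm iid}(\mu)}ER\le\frac12\Big(\frac\eta{1-\eta}\Big)^2(\nu_+-\nu_-)\varphi.\tag{B.4}$$

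**A lower bound on the payoff.** By Hölder's inequality, every $\psi\in\mathcal P(\mu_\sigma)$ satisfies
$$\psi(B=0)\le\rho^{1/k}(1-2\eta)^{1/k'}=1-s_*.$$
From $x^0$, take $q=2/3$, let $\varphi=\pm1/3$ on $\operatorname{supp}\nu_\pm^\sigma$, and let $\varphi=0$ elsewhere. Feasible laws are absolutely continuous with respect to $\mu_\sigma$, so $\varphi(Z_0)=B_0/3$ almost surely on $\{B_0\ne0\}$. For every adversary in $\Gamma_2(\mu_\sigma)$, (B.1) becomes
$$ER=\tfrac13E\big[|B_0|(s_1+s_{-1})\big]\ge s_*^2/3.\tag{B.5}$$

**Policy regret.** By (B.2) and $|\hat\varphi|\le1$, we have $E(\nu_+^\sigma-\nu_-^\sigma)\hat\varphi\le2n/N$. Since $\eta/(1-\eta)\le1$, (B.4) and (B.5) give
$$\mathfrak R_n(x^0)\ge\frac{\alpha^2\beta}3\Big(\frac{s_*^2}3-\frac nN\Big).$$

**Value estimation.** Let $\nu$ be uniform on all $2N$ grid points, and put $\bar\mu=\mu[\nu,\nu]$. By (B.4) and (B.5), every $\sigma$ satisfies
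$$v_{\mu_\sigma}(x^0)-v_{\bar\mu}(x^0)\ge\alpha^2\beta s_*^2/9.$$
Generate a sample from $\bar\mu$ and a sample from $\mu_\sigma$, with uniform $\sigma$, using the same labels and pair indices. If the indices are distinct, the choices within pairs are independent and uniform in both experiments. The samples can therefore be coupled to agree with probability at least $1-n^2/N$. When they agree, the two estimation errors sum to at least the gap above. Thus
$$\mathfrak M_n(x^0)\ge\frac{\alpha^2\beta s_*^2}{18}\Big(1-\frac{n^2}N\Big).$$
Letting $M\to\infty$ proves both claims. ∎

### B.5 Proof of Theorem 5

**The system.** Let the labels $+,-,0,*$ be the vertices of a regular tetrahedron with unit edges. Then
$$c((b,z),(b',z'))=\mathbf 1\{b\ne b'\}+|z-z'|^2.$$
Put $\eta=\delta/2$. Define $g_0(0)=0$, $g_0(\pm)=1/2$ and $g_0(*)=1$. Define $g_1(\pm)=\pm1$ and $g_1(0)=g_1(*)=0$.

From $x^0$, the system moves to a state that records $W_0$. It then moves to an absorbing state that records
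$$R=g_0(B_1)+\frac2\eta\mathbf 1\{B_0=+,\,B_1=-\}+\frac1\eta\mathbf 1\{B_0=0\}A_1g_1(B_1).$$
An integer coordinate distinguishes the three stages. Absorbing states pay $1/2+\eta R/6\in[0,1]$, and all other states pay zero. Assumption 1 holds. Since $X_1$ records $W_0$, the two controller classes have the same value.

Let $z_*=(1,\dots,1)$. The law $\mu$ gives each label $\pm$ probability $\eta$, with $Z\sim\nu_\pm$, and puts the remaining mass at $(*,z_*)$.

For a policy, let $\varphi(z)\in[-1,1]$ be the mean of $A_1$ given $W_0=(0,z)$. Under i.i.d. inputs with law $\psi$ and label probabilities $s_b$,
$$ER=\psi g_0+\frac2\eta s_+s_-+\frac{s_+-s_-}\eta\,\Phi,\qquad\Phi=\int\mathbf 1\{b=0\}\varphi(z)\,d\psi.\tag{B.6}$$
Write $\omega=W_c(\nu_+,\nu_-)\le1/9$. We will show that
$$\sup_\varphi\inf_{\psi\in\mathcal P(\mu)}ER=1-\frac{5\eta}2+\frac{\eta\omega}4.\tag{B.7}$$
The expected return is $\alpha^2\beta(1/2+\eta\,ER/6)$, so (B.7) gives the stated formula.

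**The upper bound in (B.7).** Let $\bar\nu$ be the law of the midpoint of an optimal coupling of $\nu_+$ and $\nu_-$. Obtain $\psi^\pm$ from $\mu$ by two moves. First, transport the mass with label $\mp$ to label $0$ and position law $\bar\nu$. Second, move mass $\eta(1-\omega/4)$ from $(*,z_*)$ to $(0,z_*)$.

The total cost is at most $\eta(1+\omega/4)+\eta(1-\omega/4)=\delta$. Both laws have $s_+s_-=0$, and for both, $\psi g_0$ equals the right side of (B.7). They have the same $\Phi$ and opposite values of $s_+-s_-$. Averaging (B.6) over the two laws proves the upper bound.

**A policy for the lower bound.** By Kantorovich duality, there are continuous potentials $u_\pm$ on $Q$, conjugate for the cost $\frac12|z-z'|^2$, such that
$$u_-(z)+u_+(z')\le\tfrac12|z-z'|^2,\qquad\nu_-u_-=\nu_+u_+=\omega/4.$$
Since $Q$ has diameter $1/3$, each potential has oscillation at most $1/18$. Hence $|u_\pm|\le1/18+1/36=1/12$. For each $y$, consider the interval
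$$\Big[\max_{z\in Q}\{u_-(z)-|y-z|^2\},\ \ \min_{z\in Q}\{|y-z|^2-u_+(z)\}\Big].$$
It is nonempty because $|y-z|^2+|y-z'|^2\ge\frac12|z-z'|^2$. Let $\varphi(y)$ be its point nearest to zero.

If $\operatorname{dist}(y,Q)\ge1/3$, the interval contains zero. Otherwise $|y-z_*|\ge1/3$. Therefore, for all $y$ and all $z\in Q$,
$$|\varphi(y)|\le\min\{1/12,\ |y-z_*|^2\},\qquad\pm\varphi(y)+|y-z|^2\ge u_\mp(z).\tag{B.8}$$

**The lower bound in (B.7).** Fix $\psi\in\mathcal P(\mu)$. Assume $s_+\ge s_-$; the other case follows by exchanging $+$ with $-$ and $\varphi$ with $-\varphi$. Couple $(B,Z)\sim\mu$ and $(B',Z')\sim\psi$ with expected cost at most $2\eta$. Define
$$\xi_1=P(B=+,\,B'\ne+),\qquad\xi_2=P(B=B'=-),\qquad\xi_3=P(B'\notin\{B,0\}),$$
and let $\xi=\xi_1+\xi_2+\xi_3$. We need four estimates.

First, checking each of the three possible values of $B$ gives
$$\psi g_0+P(B\ne B')\ge1-\frac\eta2+\frac{\xi_1-\xi_2+\xi_3}2.\tag{B.9}$$

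Second, $s_-\ge\xi_2$ and $s_+\ge\max\{\eta-\xi_1,\xi_2\}$. If $\xi_1\le\eta/2$, then $2s_+s_-/\eta\ge\xi_2$. Otherwise, $2s_+s_-/\eta+\xi_1/4\ge2\xi_2^2/\eta+\eta/8\ge\xi_2$. In both cases,
$$\frac2\eta s_+s_-\ge\xi_2-\frac{\xi_1}4.\tag{B.10}$$

Third, $|s_+-s_--\eta|\le\xi$. Label $0$ has probability at most $2\eta$ under $\psi$, so $|\Phi|\le\eta/6$. Hence
$$\frac{s_+-s_-}\eta\,\Phi\ge\Phi-\frac\xi6.\tag{B.11}$$

Fourth, apply (B.8) to $Y=\mathbf 1\{B'=0\}\varphi(Z')+|Z-Z'|^2$.

- If $B=*$, then $Y\ge0$.
- If $B=+$, then $Y\ge-\frac1{12}\mathbf 1\{B'\ne+\}$.
- If $B=-$, then $Y\ge u_-(Z)-\frac1{12}\mathbf 1\{B'\ne0\}$.

Taking expectations gives
$$\Phi+E|Z-Z'|^2\ge\frac{\eta\omega}4-\frac\xi{12}.\tag{B.12}$$

Add the nonpositive quantity $P(B\ne B')+E|Z-Z'|^2-2\eta$ to (B.6) and apply (B.9)–(B.12). The terms in $\xi_1,\xi_2,\xi_3$ from (B.9) and (B.10) sum to at least $\xi/4$. Therefore
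$$ER\ge1-\frac{5\eta}2+\frac{\eta\omega}4+\Big(\frac14-\frac16-\frac1{12}\Big)\xi.$$
The last term is zero, which proves (B.7).

**The minimax bound.** Niles-Weed and Rigollet [12, Theorem 11] prove the following for $d>4$. Given $n$ samples from each of two unknown laws on a $d$-dimensional cube, every estimator of their 2-Wasserstein distance $\sqrt\omega$ has worst-case expected absolute error at least $c(n\log n)^{-1/d}$. Here $c>0$ depends on $d$ and the cube.

Such samples suffice to simulate $n$ samples from $\mu$. By the affine formula, an estimator of $v_\mu(x^0)$ then yields an estimator $\hat\omega$ of $\omega$. Averaging over the simulation randomness and taking the positive part do not increase its risk, so we may assume $\hat\omega\ge0$ is nonrandomized. Finally,
$$E|\hat\omega-\omega|\ge E\big|\sqrt{\hat\omega}-\sqrt\omega\big|^2\ge\Big(E\big|\sqrt{\hat\omega}-\sqrt\omega\big|\Big)^2.$$
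Taking the supremum over $\nu_\pm$ and multiplying by $\alpha^2\beta\delta^2/96$ completes the proof. ∎
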